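# How Many Levels Does Exact Gaussian Noise Need? Optimal Fixed-Length Randomized Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized quantizer can make its error exactly Gaussian, so that compressing a model update also supplies the privacy noise. We ask how many quantization levels this takes when every message has the same length. The classical lower bound is the mass $W$ of the upper envelope of the Gaussian densities centred on the input set. For general channels, this bound can be arbitrarily loose. We prove that exactly $\lceil W\rceil$ levels are necessary and sufficient for every Euclidean ball in every dimension other than two, and that $16W$ levels suffice for every compact set in every dimension. In particular, a $d$-dimensional update clipped to norm $S_2$ can be sent with exact $\mathcal N(0,\sigma^2I)$ error in at most $(S_2/\sigma)\sqrt d\,\log_2e+1$ bits. For scalars, an explicit quantizer covers an interval of length $(2^b-1)\sqrt{2\pi}\,\sigma$ with $b$ bits, which improves on layered quantization and is optimal. A three-point example shows that $\lceil W\rceil$ levels do not suffice for every set.

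**Index Terms:** Distributed Learning, Quantization, Channel Simulation, Fixed-Length Coding, Wills Functional

## I. Introduction

In private distributed learning, a client clips its update, perturbs it and compresses it. Yan, Li, Lan, Wu and Song [1] merge the last two steps. Their Gaussian Layered Randomized Quantizer (Gau-LRQ), built on Wilson's multishift coupler [2], meets three requirements: i) *Exactness*: the error has precisely the law $\mathcal N(0,\sigma^2I)$. ii) *Uniformity*: this holds for every admissible update. iii) *Fixed length*: no value of the shared seed produces an unusually long message.

Gau-LRQ meets the third requirement by flipping half of the Gaussian density, which keeps its random step above $2\sigma\sqrt{2\ln2}$. This constant comes from one particular construction. The construction also works coordinate by coordinate, so a fixed-length code for each coordinate costs at least $d$ bits in total, however large the noise is. This raises the question: ***What is the smallest number of levels with which any quantizer can meet all three requirements?***

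The difficulty is that no failure event is allowed. Rejection sampling and Poisson codes are exact, but the indices they send are unbounded, and truncating the index changes the noise. We show that for Gaussian noise the failure event can be removed at little or no cost. The answer is governed by the envelope mass $W$ defined in (1).

**Our first contribution is the exact number of levels under norm clipping.** For a ball of any radius in dimension $d\ge3$, it is $\lceil W\rceil$ (Theorem 1). The same holds for per-layer clipping. This gives the optimal message length for exact Gaussian quantization of the updates in [1] (Theorem 2).

**Our second contribution is an explicit optimal scalar quantizer.** An interval of length $t$ needs exactly $1+\lceil t/(\sqrt{2\pi}\sigma)\rceil$ levels (Theorem 3).

**Finally, we determine the cost of every compact input set to within four bits.** The number of levels lies between $W$ and $16W$, whatever the dimension and shape of the set (Theorem 4).

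## II. Related Work

Wilson's coupler maps an interval of length $t$ to fewer than $2+t/(2.35\sigma)$ points [2]. Its *mean* number of points is already $1+t/(\sqrt{2\pi}\sigma)$, but the count fluctuates. Hegazy and Li [3] developed layered couplers into quantizers, and the fixed-length bound appears in [4, Prop. 2]. The vector quantizers of Ling and Li [5] are designed for small entropy.

Exact-error quantization is a case of channel simulation. The optimal expected length is within a logarithmic term of the mutual information [6], and was recently characterized up to a constant [7], [8]. Exponential moments of the length are also treated in [8], with a gap that diverges as the criterion approaches worst-case length. That paper also uses the normalized envelope as a proposal for rejection sampling.

For exact fixed-length simulation, Cubitt, Leung, Matthews and Winter [9] show that $\lceil W\rceil$ messages are optimal if the parties share non-signalling correlations. With shared randomness alone, they obtain the same rate asymptotically for many uses of a finite channel. They also show that the one-shot gap can be arbitrarily large. The one-shot cost is studied as the *signalling dimension* in [10]. The shared-randomness schemes of [11], [12] approach the non-signalling bound but allow simulation error. For Gaussian families, $W$ is the Wills functional of convex geometry, and its logarithm is the minimax regret of universal coding [13].

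To our knowledge, the one-shot, exact, fixed-length cost of the Gaussian channel had not been determined, even for an interval. Table I summarizes the comparison.

**Table I. Related work comparison**

| Method | Exact | Length | Guarantee |
|---|---|---|---|
| Layered quantizers [1], [2], [4] | yes | fixed | $<2+t/(2.35\sigma)$ levels per coordinate |
| Poisson codes [6]–[8] | yes | variable | near-optimal mean length |
| Block simulation [9] | yes | fixed | asymptotic rate, finite alphabets |
| One-shot simulation [11], [12] | no | fixed | near-optimal at positive error |
| Theorems 1 and 3 | yes | fixed | optimal for balls, $d\ne2$ |
| Theorem 4 | yes | fixed | within 4 bits for all compact sets |

## III. Preliminaries

### A. Exact Gaussian Quantizers

Let $U\subset\mathbb R^d$ be nonempty and compact. Let $P_u=\mathcal N(u,\sigma^2I)$, with density $\phi_u$. We write $x_\pm=\max\{\pm x,0\}$.

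**Definition 1 (Exact quantizer).** An exact $M$-level quantizer on $U$ consists of i) a shared *seed* $Z$, independent of the input; ii) *codewords* $Y_1,\dots,Y_M\in\mathbb R^d$ determined by $Z$; and iii) a measurable *encoder* $m(u,Z)\in\{1,\dots,M\}$, such that $\hat u=Y_{m(u,Z)}$ has law $P_u$ for every $u\in U$. The least such $M$ is $M^*(U)$.

A message then takes $\lceil\log_2M\rceil$ bits. Any private randomness can be included in $Z$.

### B. The Gaussian Envelope

Define

$$\mu(y)=\max_{u\in U}\phi_u(y)=\frac{e^{-\operatorname{dist}(y,U)^2/2\sigma^2}}{(2\pi\sigma^2)^{d/2}},\qquad W=W(U)=\int\mu(y)\,dy. \tag{1}$$

We also write $\mu(A)=\int_A\mu$. The next bound is standard; see [9].

**Lemma 1 (Envelope bound).** $M^*(U)\ge\lceil W(U)\rceil$.

*Proof.* The measure $\nu(A)=\sum_j\Pr(Y_j\in A)$ has mass $M$ and dominates every $P_u$. Taking a countable dense set of inputs gives $\nu\ge\mu$. ∎

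### C. Selecting a Codeword

For upper bounds, it suffices to design the random codebook.

**Lemma 2 (Selection criterion).** Suppose that random points $Y_1,\dots,Y_M$ satisfy

$$\Pr(Y_1,\dots,Y_M\in A)\le P_u(A)\quad\text{for all Borel }A\text{ and all }u\in U. \tag{2}$$

Then they are the codewords of an exact quantizer on $U$.

This follows from Strassen's theorem [14]; see Appendix A. For independent codewords, versions of (2) appear in auction theory [15] and speculative sampling [16].

## IV. Envelope Randomized Quantized Local SGD

We first construct an optimal quantizer for norm-clipped updates and then use it in local SGD.

### A. Gaussian Envelope Randomized Quantizer

**Definition 2 (Block-norm set).** Split $u\in\mathbb R^d$ into blocks $u_1,\dots,u_L$, each of dimension at least 3. A *block-norm set* has the form

$$U=\{u:(\|u_1\|^2,\dots,\|u_L\|^2)\in\Lambda\},$$

where $\Lambda\subset[0,\infty)^L$ is nonempty, compact and convex.

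This covers global clipping, per-layer clipping, their combination, and normalization to a sphere.

**Definition 3 (Gau-ERQ).** The Gaussian Envelope Randomized Quantizer draws $\lceil W\rceil$ independent codewords from the density $\mu/W$ and uses the encoder of Lemma 2.

Two lemmas show that this codebook satisfies (2). Put $h_u=\ln(\mu/\phi_u)\ge0$.

**Lemma 3 (Log-concave tail).** If $U$ is a block-norm set and $u\in U$, then $t\mapsto P_u(h_u\ge t)$ is log-concave.

**Lemma 4 (Power inequality).** Let $u\in U$. If $t\mapsto P_u(h_u\ge t)$ is log-concave, then for every Borel set $A$,

$$\Big(\frac{\mu(A)}{W}\Big)^{W}\le P_u(A). \tag{3}$$

Both are proved in Appendix B. The probability that all codewords of Gau-ERQ lie in $A$ is $(\mu(A)/W)^{\lceil W\rceil}$, so (3) implies (2). With Lemma 1, this proves the following.

**Theorem 1 (Optimality of Gau-ERQ).** For every block-norm set $U$ and every $\sigma>0$,

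$$\boxed{M^*(U)=\lceil W(U)\rceil.}$$

### B. Gau-ERQ-SGD

We use the setting of [1]: $N$ clients, $K$ rounds, $B$ clients per round and a fixed clipping threshold $S_2$.

**Algorithm 1: Gau-ERQ-SGD.** In each round $k$:

1. Each selected client runs local SGD from the global model $\theta_k$.
2. It clips its update to $U=\{u:\|u\|\le S_2\}$.
3. It draws a Gau-ERQ codebook from a fresh seed shared with the server and sends the selected index.
4. The server adds the average of the $B$ selected codewords to $\theta_k$.

Let $\chi_n=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$ be the mean norm of a standard Gaussian vector in $\mathbb R^n$, and put

$$W_d(r)=\sum_{j=0}^d\frac{r^j}{j!}\,\chi_d\chi_{d-1}\cdots\chi_{d-j+1}. \tag{4}$$

**Theorem 2 (Performance of Gau-ERQ-SGD).** Let $d\ge3$ and $r=S_2/\sigma$.

**Privacy and convergence:** The sequence $(\theta_k)$ has the same law as when each client adds independent $\mathcal N(0,\sigma^2I)$ noise to its clipped update and sends it uncompressed.

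**Communication:** Each message has $b^*=\lceil\log_2W_d(r)\rceil$ bits, and no exact quantizer on the clipping ball uses fewer. Moreover,

$$r\sqrt{d-1}-r^2/2\ \le\ \ln W_d(r)\ \le\ r\sqrt d. \tag{5}$$

The proof is in Appendix C.

• **Privacy.** Every guarantee of the Gaussian mechanism for the released models carries over. As with Gau-LRQ, it applies to observers who do not know the seeds. We claim no privacy against the server.

• **Communication.** The noise calibration of [1] gives $r=N\epsilon/(2\sqrt{KB\ln(1/\delta)})$. When $d^{-1/2}\ll r\ll d^{1/2}$, (5) gives $b^*\sim r\sqrt d\log_2e$, far below one bit per coordinate. The mutual information, which governs mean length [6], is at most $r^2/2$ nats. Growth like $\sqrt d$ is therefore the price of a hard limit on message length.

• **Convergence.** Compression adds no error term to any convergence bound for the uncompressed noisy algorithm. A dynamic schedule $(\sigma_k)$ is handled by using $r_k=S_2/\sigma_k$ in round $k$.

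## V. Optimal Scalar Quantization

In one dimension the codewords must be dependent. We build a one-bit quantizer and join copies of it.

Scale so that $\sigma=1/\sqrt{2\pi}$. The noise density is then $\phi(x)=e^{-\pi x^2}$, and $W([0,t])=1+t$. Take $U=[0,1]$ and put

$$D(y)=\mu(y)-\phi(y)-\phi(y-1).$$

This function is symmetric about $1/2$ and has integral zero, so

$$c:=\int_{-\infty}^{1/2}D_+=\int_{1/2}^\infty D_-.$$

A one-bit threshold rule uses only codewords that input 0 or input 1 also uses. Its output densities therefore cannot exceed $\phi(y)+\phi(y-1)$, and it fails wherever $D>0$. We supply the missing mass with codewords used only by inputs in an interior window. Define

$$w(x)=(1-25x^2)_+,\qquad n(u)=\frac1c\int_{-\infty}^{1/2}D_+(y)\,w(u-y)\,dy,$$

$$k_u(y)=\phi(y-u)-D_+(y)\,w(u-y)-D_-(y)\,[1-n(u)]\qquad(y>1/2), \tag{6}$$

and $k_u(y)=k_{1-u}(1-y)$ for $y<1/2$. Write $k'_u=\partial k_u/\partial u$ and $q(u)=\int(k'_u(y))_+\,dy$.

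**Definition 4 (Windowed one-bit quantizer).** The seed selects one of three modes.

i) *Window mode*, with probability $c$. Draw $Y_1$ from $D_+/c$ on $(-\infty,1/2)$ and, independently, $Y_2$ from $D_-/c$ on $(1/2,\infty)$. Output $Y_1$ with probability $w(u-Y_1)$, and $Y_2$ otherwise.

ii) *Mirrored mode*, with probability $c$. Apply the window mode to $1-u$ and reflect its output about $1/2$.

iii) *Threshold mode*, with probability $1-2c$. Draw $T\in[0,1]$ from $q/(1-2c)$. Then draw $Y_1$ from $(k'_T)_-/q(T)$ and $Y_2$ from $(k'_T)_+/q(T)$. Output $Y_1$ if $u<T$, and $Y_2$ otherwise.

**Lemma 5 (Noise of the windowed quantizer).** The distributions in Definition 4 are well defined, and the output has law $P_u$ for every $u\in[0,1]$.

**Theorem 3 (Optimal scalar quantization).** For all $t\ge0$ and $\sigma>0$,

$$\boxed{M^*([0,t])=1+\Big\lceil\frac{t}{\sqrt{2\pi}\,\sigma}\Big\rceil.}$$

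The proofs are in Appendix D.

• **Range.** Each additional level covers a length $\sqrt{2\pi}\,\sigma\approx2.507\sigma$, compared with the $2.355\sigma$ guaranteed by Gau-LRQ.

• **Coordinatewise clipping.** A box with sides $n_i\sqrt{2\pi}\,\sigma$, for integers $n_i$, has $W=\prod_i(1+n_i)$. Independent copies of the scalar quantizer attain this, so vector quantization cannot save even one level on such boxes.

## VI. Discussion

### A. Arbitrary Input Sets

Sparse or otherwise structured updates lie in sets not covered above. For general channels, the envelope bound says little about such problems. For example, let the input be an $n$-element subset of $\{1,\dots,2n\}$ and the output a uniform element of it. Then $W=2$, but a codebook must meet every such subset and so needs $n+1$ elements; cf. [9]. Gaussian noise admits no such example.

**Theorem 4 (Arbitrary input sets).** For every $d$, every $\sigma>0$ and every nonempty compact $U\subset\mathbb R^d$,

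$$W(U)\le M^*(U)\le16\,W(U).$$

The codebook combines $\lceil8W\rceil$ envelope samples with four Gaussian samples around each of at most $2W-1$ *anchors*. The envelope samples give (2) unless $P_u(A)$ is very small. In that case a nearby anchor gives (2). If no anchor is nearby, we show that the distant anchors together put large mass outside $A$. The proof is in Appendix E.

### B. Limits of the Exact Formula

Some assumption on $U$ is needed for equality in Lemma 1.

**Lemma 6 (Three inputs).** Let $U=\{-a,0,a\}$ with $a=2\sigma\Phi^{-1}(3/4)$, where $\Phi$ is the standard normal distribution function. Then $W(U)=2$ and $M^*(U)=3$.

The proof is in Appendix F. We do not know whether $M^*=\lceil W\rceil$ for all convex sets. In particular, we do not settle the planar disc, for which the density used in Lemma 3 is not log-concave.

Theorems 1, 2 and 4 concern communication only. Their encoders come from an existence theorem, and their codebooks are exponentially large in the message length.

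## VII. Numerical Evaluation

We evaluate the formulas at the MNIST parameters of [1], without running any training. There $d=6\times10^4$, $N=1920$ and $(\epsilon,\delta)=(3,10^{-5})$. The reported uncompressed private cost of 576 MB corresponds to $KB=2400$ messages, so $r\approx17.33$.

**Table II. Cost of the same Gaussian noise**

| Method | Bits per message | Total |
|---|---|---|
| 32-bit transmission, as reported in [1] | 1,920,000 | 576 MB |
| Gau-LRQ, as reported in [1] | 120,000 | 36 MB |
| Fixed-length optimum, by (5) | between 5,900 and 6,130 | under 1.9 MB |

## VIII. Conclusion

The Gaussian envelope mass determines the fixed-length cost of exact Gaussian noise. It gives the exact number of levels for intervals and for norm clipping in dimension at least three, and it gives the cost of every compact set to within four bits. The exact value for general convex sets, and efficient encoders attaining Theorem 1, remain open.

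## References

[1] G. Yan, T. Li, T. Lan, K. Wu and L. Song, "Layered randomized quantization for communication-efficient and privacy-preserving distributed learning," arXiv:2312.07060, 2023.

[2] D. B. Wilson, "Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP)," in *Monte Carlo Methods*, Fields Inst. Commun. 26, 2000.

[3] M. Hegazy and C. T. Li, "Randomized quantization with exact error distribution," *IEEE ITW*, 2022.

[4] M. Hegazy, R. Leluc, C. T. Li and A. Dieuleveut, "Compression with exact error distribution for federated learning," *AISTATS*, 2024.

[5] C. W. Ling and C. T. Li, "Rejection-sampled universal quantization for smaller quantization errors," arXiv:2402.03030, 2024.

[6] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[7] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

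[8] G. Flamich, S. Hill, F. Alajaji and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

[9] T. S. Cubitt, D. Leung, W. Matthews and A. Winter, "Zero-error channel capacity and simulation assisted by non-local correlations," *IEEE Trans. Inf. Theory*, 2011.

[10] B. Doolittle and E. Chitambar, "Certifying the classical simulation cost of a quantum channel," arXiv:2102.12543, 2021.

[11] M. X. Cao, N. Ramakrishnan, M. Berta and M. Tomamichel, "Channel simulation: Finite blocklengths and broadcast channels," arXiv:2212.11666, 2022.

[12] A. Oufkir, O. Fawzi and M. Berta, "Optimality of meta-converse for channel simulation," arXiv:2410.08140, 2024.

[13] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[14] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

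[15] K. C. Border, "Implementation of reduced form auctions: A geometric approach," *Econometrica*, vol. 59, 1991.

[16] A. Khisti et al., "Multi-draft speculative sampling: Canonical decomposition and theoretical limits," arXiv:2410.18234, 2024.

[17] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[18] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*, 1975.

[19] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 2003.

## Appendix

By scaling, we take $\sigma=1$ except in Appendix D.

### A. Proof of Lemma 2

Strassen's theorem [14, Thm. 11] states the following. Let $\lambda,P$ be probability measures on Polish spaces $S,T$, and let $F\subset S\times T$ be closed. Suppose that for every open $O\subset T$,

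$$P(O)\le\lambda\{s:(s,y)\in F\text{ for some }y\in O\}.$$

Then some coupling of $\lambda$ and $P$ is concentrated on $F$.

Take $\lambda$ to be the law of the codebook, $P=P_u$, and $F$ the set of pairs in which $y$ is one of the codewords. The hypothesis is (2) with $A=O^c$. So for each $u$ there is a joint law of the codebook and an index $m$ with $Y_m\sim P_u$.

It remains to make this choice measurable in $u$. The joint laws with codebook marginal $\lambda$ form a compact metrizable space, and the condition $Y_m\sim P_u$ is closed in the pair (input, joint law). The Kuratowski–Ryll-Nardzewski theorem therefore gives a Borel choice of joint law. The conditional probabilities of $m$ given the codebook have jointly measurable versions, obtained as martingale limits along a fixed sequence of finite partitions. The encoder samples from them using an extra uniform variable in the seed. ∎

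### B. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Write $u_l=b_le_l$ with $b_l\ge0$ and $\|e_l\|=1$. For $y\in\mathbb R^d$, put $x_l=\langle y_l,e_l\rangle$ and $z_l=\|y_l\|^2$. Then

$$\operatorname{dist}(y,U)^2=H(z):=\min_{\lambda\in\Lambda}\sum_l\big(z_l+\lambda_l-2\sqrt{z_l\lambda_l}\big).$$

The sum is jointly convex in $(z,\lambda)$ and $\Lambda$ is convex, so $H$ is convex. Hence

$$h_u=\frac12\sum_l(z_l-2b_lx_l+b_l^2)-\frac12H(z)$$

is a concave function of $(x,z)$.

Let $d_l$ be the dimension of block $l$. Under $P_u$, the variables $x_l\sim\mathcal N(b_l,1)$ and $z_l-x_l^2$, which is chi-squared with $d_l-1$ degrees of freedom, are all independent. So $(x,z)$ has density proportional to

$$\prod_l(z_l-x_l^2)^{(d_l-3)/2}\,e^{b_lx_l-z_l/2}$$

on the convex set $\{z_l>x_l^2\text{ for all }l\}$. This density is log-concave because $d_l\ge3$.

The set $\{(x,z,t):h_u\ge t\}$ is convex, so its indicator times the density is log-concave in $(x,z,t)$. Marginals of log-concave functions are log-concave [17]. Integrating out $(x,z)$ proves the lemma. ∎

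*Proof of Lemma 4.* If $W=1$, then $\mu=\phi_u$ and there is nothing to prove. Otherwise we compare with an exponential law by a single-crossing argument, as in reliability theory [18]. Put

$$\bar F(t)=P_u(h_u\ge t),\qquad\gamma=\frac W{W-1},\qquad G(t)=e^t\big(\bar F(t)-e^{-\gamma t}\big).$$

Since $\mathbb E_{P_u}e^{h_u}=W$, we have $\int_0^\infty e^t\bar F(t)\,dt=W-1=1/(\gamma-1)$. Thus $\int_0^\infty G=0$.

The function $\ln\bar F(t)+\gamma t$ is concave and vanishes at 0. So $\{t\ge0:G(t)\ge0\}$ is an interval containing 0. It follows that $\int_\tau^\infty G\le0$ for every $\tau\ge0$, that is,

$$\mathbb E_{P_u}(e^{h_u}-e^\tau)_+=\int_\tau^\infty e^t\bar F(t)\,dt\le(W-1)\,e^{-\tau/(W-1)}.$$

Let $p=P_u(A)$. If $p=0$, then $\mu(A)=0$. Otherwise choose $e^\tau=p^{-(W-1)/W}$, which gives

$$\mu(A)=\mathbb E_{P_u}[e^{h_u}\mathbf 1_A]\le e^\tau p+(W-1)\,e^{-\tau/(W-1)}=Wp^{1/W}.\qquad∎$$

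### C. Proof of Theorem 2

The seeds are fresh and independent. Given the past and the clipped updates, the decoded updates are therefore independent Gaussians centred at those updates. Induction on the round gives the equality of laws.

Next we compute $W$ for the ball of radius $r$. Let $R\ge0$ satisfy $\Pr(R\ge s)=e^{-s^2/2}$, so that $\mathbb ER^i=2^{i/2}\Gamma(1+i/2)$. Then $\mu(y)=(2\pi)^{-d/2}\Pr(\|y\|\le r+R)$. Integrating over $y$ gives

$$W=\frac{\mathbb E(r+R)^d}{2^{d/2}\Gamma(1+d/2)}=\sum_{j=0}^d\binom djr^j\,\frac{\mathbb ER^{d-j}}{\mathbb ER^d}.$$

Since $i\,\mathbb ER^{i-1}/\mathbb ER^i=\chi_i$, this is (4). Theorem 1 now gives the value and optimality of $b^*$.

The upper bound in (5) follows from $\chi_i\le\sqrt d$ for $i\le d$. For the lower bound, let $X\sim P_0$. Choosing $u=rX/\|X\|$ in (1) and applying Jensen's inequality gives

$$W=\mathbb E\frac{\mu(X)}{\phi_0(X)}\ge\mathbb E\,e^{r\|X\|-r^2/2}\ge e^{r\chi_d-r^2/2}.$$

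Finally, $\chi_d^2\ge\chi_d\chi_{d-1}=d-1$. ∎

### D. Proofs of Lemma 5 and Theorem 3

Here $\phi(x)=e^{-\pi x^2}$. Put $\psi(x)=-\phi'(x)=2\pi x\phi(x)$.

*Step 1: Bounds on $D$.* On $[1/2,1]$ we have $D=1-f$, where

$$f(\tfrac12+x)=2e^{-\pi/4-\pi x^2}\cosh\pi x.$$

The logarithmic derivative $\pi(\tanh\pi x-2x)$ is concave for $x\ge0$. It is zero at 0, positive at $0.44$ and negative at $0.45$. So $f$ increases up to a point of $[0.94,0.95]$ and then decreases. Its maximum is at most $\phi(0.94)+\phi(0.05)<1.06$. The following values are rounded to three decimals.

| $y$ | 0.5 | 0.75 | 0.8 | 1 |
|---|---|---|---|---|
| $f(y)$ | 0.912 | 0.993 | 1.016 | 1.043 |

For $y\ge1$ we have $D=-\phi$. Consequently:

- $D\le0.09$ everywhere, $D>0$ on $[0.5,0.75]$, and $D<0$ on $[0.8,\infty)$;
- $D_-\le0.02$ on $[0.75,0.8]$, and $D_-\le0.06$ on $[0.8,1]$.

By symmetry, the codeword $Y_1$ of the window mode lies in $[0.2,0.5]$. The function $w$ is supported on $[-0.2,0.2]$ and is 10-Lipschitz. So $n$ is 10-Lipschitz, is nondecreasing on $[0,0.2]$, and vanishes at 0 and on $[0.7,1]$.

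*Step 2: A slope inequality.* We claim that

$$\psi(y-u)\ge10\,D_-(y)\qquad(y\ge0.75,\ \ 0.2\le u\le0.7). \tag{7}$$

The function $\psi$ is unimodal on $[0,\infty)$, with $\psi(0.05)>0.3$, $\psi(0.1)>0.6$ and $\psi(0.8)>0.6$. If $y\in[0.75,0.8]$, then $y-u\in[0.05,0.6]$. If $y\in[0.8,1]$, then $y-u\in[0.1,0.8]$. In both cases Step 1 gives (7). For $y\ge1$, the ratio

$$\psi(y-u)/D_-(y)=2\pi(y-u)e^{\pi u(2y-u)}$$

increases with $y$, so (7) follows from the case $y=1$.

*Step 3: The shape of $k$.* Let $y^*$ be the point of $[0,1]$ nearest to $y\ne1/2$. We claim that $u\mapsto k_u(y)$ is nondecreasing on $[0,y^*]$, is nonincreasing on $[y^*,1]$, and satisfies

$$k_{y^*}(y)=k_0(y)+k_1(y). \tag{8}$$

By symmetry, assume $y>1/2$.

Suppose first that $D(y)\ge0$, so that $y<0.8$. Then $k_u(y)=\phi(x)-D(y)w(x)$ with $x=|u-y|$. For $0<x<0.2$, its derivative in $x$ is

$$x\,[50D(y)-2\pi\phi(x)]\le x\,(4.5-5.5)<0.$$

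For $x\ge0.2$ it equals $\phi(x)$, which also decreases. Since $w(y)=w(1-y)=0$, both sides of (8) equal $1-D(y)$.

Now suppose that $D(y)<0$, so that $y>0.75$. Then $k'_u(y)=\psi(y-u)+D_-(y)n'(u)$. This is nonnegative on $[0,0.2]$ by Step 1, and on $[0.2,0.7]$ by (7). On $[0.7,1]$ it has the sign of $y-u$. Since $n(0)=n(y^*)=n(1)=0$,

$$k_0(y)+k_1(y)=\phi(y)+\phi(y-1)-2D_-(y)=\mu(y)-D_-(y)=k_{y^*}(y).$$

*Step 4: Exactness.* By Step 3, $\int_0^1(k'_s(y))_-\,ds=k_{y^*}(y)-k_1(y)=k_0(y)$. Therefore

$$k_u(y)=\int_0^u(k'_s(y))_+\,ds+\int_u^1(k'_s(y))_-\,ds\ \ge0. \tag{9}$$

By (6), the window and mirrored modes together contribute $\phi(y-u)-k_u(y)$ to the output density. Their total mass is $2c$, so $\int k_u=1-2c$ for every $u$. This number is positive, since $k_1(y)>0$ for $y>1$.

Because $\int k_u$ is constant, Fubini's theorem applied to (9) gives $\int(k'_s)_-=\int(k'_s)_+=q(s)$ for almost every $s$. Taking $u=1$ gives $\int_0^1q=1-2c$. So the threshold mode is well defined, and by (9) it contributes exactly $k_u$. This proves Lemma 5. ∎

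*Step 5: Joining intervals.* Suppose that $[0,j]$ has an exact quantizer with $j+1$ levels and seed $Z$. A translate of Definition 4 is an exact two-level quantizer on $[j,j+1]$, with seed $Z'$. At the common input $j$, both outputs have law $P_j$.

Draw $Z$, and then draw $Z'$ from its conditional law given that its output at $j$ equals that of $Z$. Each seed keeps its marginal law, so both quantizers remain exact. Their codebooks now share a codeword, and together they form an exact $(j+2)$-level quantizer on $[0,j+1]$.

By induction, $M^*([0,t])\le1+\lceil t\rceil$. Lemma 1 gives the reverse inequality, and rescaling proves Theorem 3. ∎

### E. Proof of Theorem 4

For a finite set $V$, write $\mu_V=\max_{v\in V}\phi_v$. We first treat an input that is far from every point of $V$.

**Lemma 7 (Mass from distant anchors).** Let $x>4$. Suppose that $\|v-u\|^2\ge x$ for all $v\in V$, and that $\int\min\{\mu_V,\phi_u\}\ge1/2$. Then

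$$\int\min\{\mu_V,\,e^{x-4}\phi_u\}\ \ge\ e^{(x-4)^2/(8x)}-\frac12.$$

*Proof.* Translate so that $u=0$. Put

$$g(y)=\ln\frac{\mu_V(y)}{\phi_0(y)}=\max_{v\in V}\Big(\langle v,y\rangle-\frac{\|v\|^2}2\Big),\qquad\bar F(t)=P_0(g>t).$$

We bound the decay of $\bar F$ by Nazarov's argument for Gaussian surface area [19]. Let $F_v(t)$ be the face of the polyhedron $\{g\le t\}$ on which the term of $v$ equals $t$. Let $a_v(t)$ be the surface integral of $\phi_0$ over this face. Applying Fubini's theorem on each region where $g$ is affine shows that $g$ has density $\sum_va_v(t)/\|v\|$ under $P_0$.

The prism $F_v(t)+\{sv:s>0\}$ lies in $\{g>t\}$. Each of its points projects onto the convex set $\{g\le t\}$ at its base point. Two prisms can therefore meet only if their defining half-spaces coincide, which happens for finitely many $t$. The prism has probability $a_v(t)/\eta(\xi_v)$, where

$$\xi_v=\frac{\|v\|}2+\frac t{\|v\|},\qquad\frac1{\eta(\xi)}=\int_0^\infty e^{-\xi s-s^2/2}\,ds.$$

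The function $\eta$ is increasing, and the Mills ratio bound gives $\eta(\xi)\le\xi+1/\xi$ for $\xi>0$. Hence

$$\frac{\eta(\xi_v)}{\|v\|}\le\frac12+\frac{t_++2}{x}=1-\beta+\frac{t_+}x,\qquad\beta:=\frac{x-4}{2x}>0.$$

Summing over the disjoint prisms gives, for almost every $t$,

$$-\bar F'(t)\le\Big(1-\beta+\frac{t_+}x\Big)\bar F(t). \tag{10}$$

Define $J(T)=\int\min\{\mu_V,e^T\phi_0\}=\int_{-\infty}^Te^t\bar F(t)\,dt$. For $t\le0$, (10) gives $e^t\bar F(t)\le\bar F(0)e^{\beta t}$. Thus $\bar F(0)\ge\beta J(0)\ge\beta/2$. For $t\ge0$, (10) then gives

$$e^t\bar F(t)\ge\tfrac\beta2\,e^{\beta t-t^2/2x}.$$

The right side is symmetric about $t=\beta x$, and $x-4=2\beta x$. Therefore

$$J(x-4)\ge\frac12+\int_0^{\beta x}\beta\,e^{\beta t-t^2/2x}\,dt\ge\frac12+\int_0^{\beta x}\Big(\beta-\frac tx\Big)e^{\beta t-t^2/2x}\,dt=e^{\beta^2x/2}-\frac12.\qquad∎$$

*The codebook.* Start with $V$ consisting of one point of $U$. While some $u\in U$ has $\int(\phi_u-\mu_V)_+\ge1/2$, add it to $V$. Each addition raises $\int\mu_V$ by at least $1/2$, and $\int\mu_V\le W$. So the process stops with $|V|\le2W-1$, and then

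$$\int\min\{\mu_V,\phi_u\}\ge\tfrac12\qquad\text{for all }u\in U. \tag{11}$$

Draw $\lceil8W\rceil$ codewords from $\mu/W$ and four from $P_v$ for each $v\in V$, all independently. The total is at most $8W+1+4(2W-1)\le16W$.

*Verification of (2).* Fix $u$ and $A$, and let $\Pi$ be the probability that all codewords lie in $A$. Then

$$\Pi\le e^{-8\mu(A^c)}\prod_{v\in V}P_v(A)^4. \tag{12}$$

If $P_u(A)=0$, then $\Pi=0$. Otherwise write $P_u(A)=e^{-s}$ and $\lambda=8(1-e^{-s})$, so that $8\mu(A^c)\ge\lambda$. We must show that $\Pi\le e^{-s}$.

If $s\le\lambda$, this is immediate from (12), so assume $s>\lambda$. The concave function $8(1-e^{-s})-s$ is zero at 0 and positive at $7.9$. Hence $s>7.9$, and then also $\lambda>7.9$. Put $x=(s+\lambda)/2$, so that $7.9<x<s$.

*Case 1: some anchor satisfies $\|v-u\|^2\le x$.* By the Cauchy–Schwarz inequality,

$$P_v(A)^2\le e^{\|v-u\|^2}P_u(A)\le e^{x-s}.$$

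So (12) gives $\Pi\le e^{-\lambda+2x-2s}=e^{-s}$.

*Case 2: every anchor satisfies $\|v-u\|^2>x$.* By (11), Lemma 7 applies. The set $A$ contributes at most $e^{x-4}e^{-s}\le e^{-4}<0.02$ to the integral in that lemma, so

$$\mu_V(A^c)\ge e^{x/8-1+2/x}-0.52.$$

For $z\ge0$ we have $e^z\ge\sqrt e\,(z+\frac12)\ge1.64\,(z+\frac12)$. Together with the inequality of arithmetic and geometric means, this gives

$$e^{x/8-1+2/x}\ge\frac x6+\Big(0.038x+\frac{3.28}x\Big)-0.82\ge\frac x6-0.12.$$

Since $\lambda>7.9$,

$$\mu_V(A^c)\ge\frac x6-0.64\ge\frac x6-\frac\lambda{12}=\frac s{12}.$$

Both $\mu(A^c)$ and $\sum_vP_v(A^c)$ are at least $\mu_V(A^c)$. Using $P_v(A)\le e^{-P_v(A^c)}$ in (12), we obtain $\Pi\le e^{-12\mu_V(A^c)}\le e^{-s}$.

Thus (2) holds in every case, and Lemmas 1 and 2 complete the proof. ∎

### F. Proof of Lemma 6

Direct integration gives $W=4\Phi(a/2)-1=2$. Three levels suffice, with one codeword for each input.

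Suppose that two levels suffice. The measure $\nu$ in the proof of Lemma 1 has mass 2 and dominates $\mu$, so $\nu=\mu$. Let $O_u$ be the open set of points whose unique nearest input is $u$. Then $P_u(O_u)=\mu(O_u)=\nu(O_u)$, that is,

$$\sum_j\Pr\big(Y_j\in O_u,\ m(u,Z)=j\big)=\sum_j\Pr(Y_j\in O_u).$$

So, almost surely, input $u$ selects any codeword that lies in $O_u$. Each codeword almost surely lies in some $O_u$. Hence each of the two indices is used by at least one of the three inputs, and therefore by at most two.

It follows that $\sum_uP_u\le2\nu=2\mu$, and by continuity $\sum_u\phi_u(y)\le2\mu(y)$ for all $y$. At $y=a/2$, however, $\phi_0=\phi_a=\mu$ and $\phi_{-a}>0$, a contradiction. ∎
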